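# Sharp Moreau–Yosida rates for minimal invasion: one well versus two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimal invasion problem, $m$ wells are used to reduce the maximum norm of a state on a subdomain of $\mathbb R^n$, $n\ge2$, called the town. We determine the best exponent, valid for all wells and sources, in the estimate for the squared error of the Moreau–Yosida regularization. The state equation is a convection–diffusion equation with smooth coefficients, and the town has connected complement and is separated from the source and the wells. For every smooth town, the exponent is $4/(2n+5)$ with one well and $2/(n+3)$ with two or more. For every convex polytope, it is $2/(2n+1)$ and $1/(n+1)$, respectively. In particular, the planar rate $\gamma^{-1/3}$ of Clason, Ito and Kunisch cannot be improved by any power of $\gamma$, even for a square town. For smooth towns, an open and dense set of sources has the larger exponent $4/(n+3)$.

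*Mathematics Subject Classification.* 49J20, 49K20, 90C34.

*Keywords and phrases.* $L^\infty$ state constraint, Moreau–Yosida regularization, semi-infinite optimization, lower bounds.

## 1. Introduction

The minimal invasion problem of Clason, Ito and Kunisch [1], in its norm constraint form, reads

$$
\min_{c\in\mathbb R,\ u\in\mathbb R^m}\ \frac{c^2}{2}+\frac\alpha2|u|^2
\quad\text{s.t.}\quad Ay=f+\sum_{i=1}^m u_i\chi_{\omega_i}\ \text{ in }\Omega,\qquad |y|\le c\ \text{ in }\omega_0 .
\tag{P}
$$

Throughout, $\alpha>0$ and $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain. The operator

$$Ay=-\sum_{j,k}\partial_j(a_{jk}\partial_ky)+\sum_jb_j\partial_jy$$

is uniformly elliptic, has coefficients in $C^\infty(\overline\Omega)$, and carries homogeneous Dirichlet conditions. One may think of $y$ as the concentration of a pollutant against which $\omega_0$ is to be protected. We make the following standing assumptions.

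- The *town* $\omega_0\Subset\Omega$ is a Lipschitz domain, and $\Omega\setminus\overline\omega_0$ is connected. It is *smooth* if its boundary is $C^\infty$. Polytopes are always convex.
- The *wells* $\omega_1,\dots,\omega_m$ are subdomains of $\Omega$ at positive distance from the town.
- The *source* $f$ belongs to $L^\infty(D)$, where $D\subset\Omega$ is any nonempty open set at positive distance from the town.

The Moreau–Yosida regularization replaces the inequality constraint by the penalty

$$\frac\gamma2\int_{\omega_0}(y-c)_+^2+(-y-c)_+^2\,dx .$$

Let $(c^*,u^*)$ and $(c_\gamma,u_\gamma)$ be the unique solutions of the original and the regularized problem, and set

$$d(\gamma)=\tfrac12|c_\gamma-c^*|^2+\tfrac\alpha2|u_\gamma-u^*|^2 .$$

Proposition 3.3 of [1] bounds $d(\gamma)$ by a power of $1/\gamma$ whose exponent approaches $1/(n+1)$ for regular states. For $n=2$, the rate $O(\gamma^{-1/3})$ is stated there. A computation with a circular town converged faster, which led the authors to suggest that their rate is not optimal ([1], Sect. 5.3).

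How far it can be improved depends both on the town and on the number of wells. Define exponents as follows.

| Town | $\rho_1$ (one well) | $\rho$ (two or more wells) |
|---|---|---|
| smooth | $4/(2n+5)$ | $2/(n+3)$ |
| polytope | $2/(2n+1)$ | $1/(n+1)$ |
| general Lipschitz | $1/(n+1)$ | $1/(n+1)$ |

The symbols $\lesssim$ and $\asymp$ denote one- and two-sided estimates, for large $\gamma$, with constants depending only on the data.

**Theorem 1.1.** *Let $\Omega$, $A$ and $\alpha$ be arbitrary as above.*

1. *For every town, all wells and every source, $d(\gamma)\lesssim\gamma^{-\rho}$. If $m=1$, then $d(\gamma)\lesssim\gamma^{-\rho_1}$.*
2. *For every smooth or polytopal town, there are a single well and a source $f\in C_c^\infty(D)$ with $d(\gamma)\asymp\gamma^{-\rho_1}$.*
3. *For every smooth or polytopal town, every $m\ge2$ and every even $k>(n+5)/2$, there are $m$ disjoint wells and a source $f\in C_c^\infty(D)$ with*
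$$d(\gamma)\asymp\gamma^{-\rho\,\frac{2k}{2k-1}} .$$
4. *For every $m\ge1$, there are a Lipschitz town, $m$ disjoint wells and a smooth source with $\limsup_{\gamma\to\infty}\gamma^{1/(n+1)}d(\gamma)>0$.*

Thus no entry of the table can be increased. In part 3, the exponent $\rho$ is approached as $k\to\infty$; we do not claim that a single instance attains it. For $n\ge3$ and $m=2$, the wells in part 3 can be any pair satisfying a rank condition (Remark 5.3).

The slow convergence in part 3 comes from the interaction of two points at which the constraint is active. The constraint violation at a nondegenerate maximum of the state tilts a second, very flat maximum. The multiplier there is displaced, and this changes the control in a direction that neither active constraint fixes. With only one well, two independent active constraints leave no such direction.

Typical sources behave better.

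**Theorem 1.2.** *For every smooth town and all wells, there is an open and dense set of sources in $L^\infty(D)$ for which $d(\gamma)\asymp\gamma^{-4/(n+3)}$.*

Maximum norm objectives were studied before [1] in [3, 11]. The closest work on rates is that of Hintermüller, Schiela and Wollner [6], following [5]. They estimate the constraint violation by combining an $L^1$ bound on the regularized multipliers with the smoothness of the state, and give numerical evidence of sharpness. Proposition 2.1 below is their argument applied at a boundary maximum. The contributions here are the lower bounds, the improved bound for one well, and Theorem 1.2.

For finite element discretizations with finitely many controls, Merino, Neitzel and Tröltzsch [10] prove an estimate with a square root loss and remove the loss under assumptions on the active set; see also the example in [12]. In our examples there is no mesh, and the states are smooth near the town. The treatment of nondegenerate points follows the local reduction idea of semi-infinite programming [4]. The construction of sources uses the Runge approximation argument of Lax and Malgrange [9]. Elliptic regularity, the maximum principles and Hopf's lemma are used as in [2].

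Section 2 contains the optimality systems and the basic estimates, and Section 3 the upper bound for one well. Sources and wells with prescribed properties are constructed in Section 4. Section 5 proves the lower bounds, and Section 6 proves Theorem 1.2.

## 2. Optimality system and basic estimates

We first write (P) as a semi-infinite problem. Let $y(u)$ denote the state, let $y^*=y(u^*)$, and set $\varphi=(\varphi_1,\dots,\varphi_m)$ with $\varphi_i=A^{-1}\chi_{\omega_i}$. Near $\overline\omega_0$, these functions are smooth and are annihilated by $A$, as are the constants.

For $z=(c,u)$, we use the inner product $\langle z,z'\rangle=cc'+\alpha u\cdot u'$ and its norm $\|\cdot\|$. Let $K=\overline\omega_0\times\{+,-\}$, with Lebesgue measure on each copy. We identify $\overline\omega_0$ with the upper copy. Set

$$g_z(x,\pm)=\pm y(u)(x)-c,\qquad a(x,\pm)=(-1,\pm\varphi(x)/\alpha).$$

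Then (P) is the minimization of $\frac12\|z\|^2$ subject to $g_z\le0$ on $K$. We abbreviate

$$h=z_\gamma-z^*,\qquad g^*=g_{z^*},\qquad g_\gamma=g_{z_\gamma}=g^*+\langle a,h\rangle,$$

$$\lambda_\gamma=\gamma(g_\gamma)_+,\qquad M=\max_Kg_\gamma .$$

The points of $Z=\{g^*=0\}$ are called *contact points*.

Slater's condition holds, since $c$ can be taken large. Hence a feasible $z^*$ is optimal if and only if there is a measure $\mu\ge0$ on $Z$ satisfying the first of the equations

$$z^*+\int_Ka\,d\mu=0,\qquad z_\gamma+\int_Ka\,\lambda_\gamma\,dx=0. \tag{2.1}$$

The second equation characterizes $z_\gamma$. Optimality of $z_\gamma$ gives $\|z_\gamma\|\le\|z^*\|$. Consequently

$$\mu(K)=c^*,\qquad \int_K\lambda_\gamma\,dx=c_\gamma\le\|z^*\|, \tag{2.2}$$

$$d(\gamma)=\tfrac12\|h\|^2\le-\langle z^*,h\rangle=\int_Kg_\gamma\,d\mu\le c^*M. \tag{2.3}$$

If $c^*=0$, then $z^*=z_\gamma=0$. We therefore assume $c^*>0$. Then $M>0$, since otherwise $z_\gamma=0$ would be feasible. Also $M\lesssim\|h\|$, because $g^*\le0$.

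**Proposition 2.1.** *We have $d(\gamma)\lesssim M\lesssim\gamma^{-\rho}$.*

*Proof.* The functions $g_\gamma$ are bounded in $C^2$. For a Lipschitz town, $g_\gamma\ge M/2$ therefore holds on a set of measure $\gtrsim M^n$.

For a smooth town, the maximum is attained at a boundary point, where the tangential gradient vanishes. In boundary coordinates $(r,t)\in[0,\infty)\times\mathbb R^{n-1}$ centered there, $g_\gamma\ge M-C(r+|t|^2)$. So $g_\gamma\ge M/2$ on a set of measure $\gtrsim M^{(n+1)/2}$.

In both cases, (2.2) gives $\gamma M^{1/\rho}\lesssim1$. Now use (2.3). □

In particular, $h\to0$, and the support of $\lambda_\gamma$ eventually lies in any given neighborhood of $Z$.

We call a contact point $x_i$ *nondegenerate* in the following two cases.

- The town is smooth, $x_i$ is a boundary point, and in boundary coordinates centered at $x_i$ we have $\partial_rg^*(x_i)<0$ and $Q=-D_t^2g^*(x_i)>0$.
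- The town is a polytope, $x_i$ is a vertex, and $\nabla g^*(x_i)\cdot r<0$ for every $r\neq0$ in the closed tangent cone. Here we use the coordinate $r=x-x_i$, and all terms involving $t$ are to be omitted.

**Lemma 2.2.** *Let $x_i$ be nondegenerate and let $U_i$ be a sufficiently small compact neighborhood of $x_i$ in $K$. For large $\gamma$, the maximum $M_i$ of $g_\gamma$ on $U_i$ is attained at a point $\hat x_i=(0,\hat t)$, and*

$$\hat t=Q^{-1}\nabla_t\langle a,h\rangle(x_i)+O(\|h\|^2),\qquad M_i=g_\gamma(x_i)+O(\|h\|^2).$$

*Moreover,*

$$\theta_i:=\int_{U_i}\lambda_\gamma\,dx\asymp\gamma(M_i)_+^{1/\rho},\qquad \int_{U_i}a\lambda_\gamma\,dx=\theta_i\big(a(\hat x_i)+O(|M_i|)\big).$$

*Proof.* The implicit function theorem gives a solution $\hat t$ of $\nabla_tg_\gamma(0,\hat t)=0$ with the stated expansion. The strict inequalities in the definition persist for $g_\gamma$ on $U_i$, so

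$$M_i-g_\gamma(r,\hat t+\tau)\asymp|r|+|\tau|^2 .$$

This proves the assertions on $M_i$ and $\theta_i$.

For the last assertion, let $M_i>0$. The positive part of $g_\gamma$ is supported where $|r|+|\tau|^2\le CM_i$. On this set,

$$g_\gamma(r,\hat t+\tau)-g_\gamma(r,\hat t-\tau)=O(|r||\tau|+|\tau|^3)=O(M_i^{3/2}).$$

Pairing $\tau$ with $-\tau$ yields $\int\tau\,(g_\gamma)_+\,dr\,d\tau=O(M_i^{1+1/\rho})$. On the same set, the product of $a-a(\hat x_i)$ and the Jacobian of the coordinates is linear in $\tau$ up to an error $O(M_i)$. The claim follows. □

**Proposition 2.3.** *Let $x_1,\dots,x_N$ be nondegenerate contact points with disjoint neighborhoods $U_i$ as above. If $\operatorname{supp}\lambda_\gamma\subset\bigcup_iU_i$ along a sequence $\gamma\to\infty$, then $\|h\|\lesssim M$ along this sequence.*

*Proof.* Splitting the sequence into finitely many parts, we may assume that $I=\{i:\theta_i>0\}$ is fixed. By (2.1) and Lemma 2.2,

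$$z^*+\sum_{i\in I}\theta_ia(x_i)=O(\|h\|+M).$$

The $\theta_i$ are bounded, so the polyhedron $\{\nu\in[0,\infty)^I:z^*+\sum_I\nu_ia(x_i)=0\}$ is nonempty. By Hoffman's lemma [7], the distance to a fixed nonempty polyhedron is at most a constant times the residual of its defining system. Thus the polyhedron contains a point $\nu$ with $|\nu-\theta|\lesssim\|h\|+M$.

For $i\in I$, we have $\langle a(x_i),h\rangle\le M_i\le\langle a(\hat x_i),h\rangle$ and $0<M_i\le M$. Hence

$$
\begin{aligned}
\|h\|^2&=\sum_I\nu_i\langle a(x_i),h\rangle-\int_K\langle a,h\rangle\lambda_\gamma\,dx\\
&\le\sum_I(\nu_i-\theta_i)M_i+CM\|h\|\lesssim M(\|h\|+M),
\end{aligned}
$$

which implies the claim. □

## 3. The upper bound for one well

The next result completes the proof of Theorem 1.1(1). It requires no assumption on the contact set.

**Proposition 3.1.** *If $m=1$ and the town is smooth or a polytope, then $d(\gamma)\lesssim\gamma^{-\rho_1}$.*

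*Proof.* Define $w=\pm\varphi-\bar\varphi$ on $K$, with the constant $\bar\varphi$ chosen so that $\int w\,d\mu=0$. Then

$$g_\gamma=g^*+\xi+\eta w,\qquad \eta=u_\gamma-u^*,\qquad \xi=\bar\varphi\eta-(c_\gamma-c^*).$$

By (2.3),

$$\|h\|^2\le2c^*\xi\le2c^*M. \tag{3.1}$$

Suppose that $\gamma^{\rho_1}\|h\|^2\to\infty$ along a sequence. Since $\rho_1\le2\rho$, Proposition 2.1 gives $M=o(\|h\|)$, and hence $0<\xi\le M=o(|\eta|)$. Passing to a subsequence, and changing the signs of both $\eta$ and $w$ if necessary, we assume $\eta>0$.

On $Z$ we have $\eta w\le M$, so $w\le0$ there. Since $\int w\,d\mu=0$, the compact set $Z_0=Z\cap\{w=0\}$ is nonempty. On $\operatorname{supp}\lambda_\gamma$ we have $w\ge-\xi/\eta\to0$. These supports therefore eventually lie in every neighborhood of $Z_0$.

If all points of $Z_0$ were nondegenerate, then $Z_0$ would be finite, and Proposition 2.3 would contradict $M=o(\|h\|)$. So some $x_0\in Z_0$ is degenerate. We have $g_\gamma(x_0)=\xi$ and $\eta\lesssim\sqrt\xi$. We claim that

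$$|\{g_\gamma\ge\xi/2\}|\gtrsim\xi^{1/\rho_1-1}. \tag{3.2}$$

Below, $\varepsilon>0$ is a small constant.

*Smooth town, $\nabla g^*(x_0)=0$.* Here $g_\gamma\ge\xi/2$ for $|x-x_0|\le\varepsilon\sqrt\xi$. This set has measure $\gtrsim\xi^{n/2}\ge\xi^{(2n+1)/4}$.

*Smooth town, $\nabla g^*(x_0)\ne0$.* Then $x_0$ is a boundary point with singular tangential Hessian. Choose boundary coordinates $(r,s,t)\in[0,\infty)\times\mathbb R\times\mathbb R^{n-2}$ with $\partial_s$ in its kernel. Since $x_0$ is a maximum, $\partial_s^3g^*(x_0)=0$. Taylor's formula and $2s^2|t|\le s^4+|t|^2$ give $g^*\ge-C(r+s^4+|t|^2)$. On the half where $s\,\partial_sw(x_0)\ge0$, we also have

$$\eta w\ge-C\sqrt\xi\,(r+s^2+|t|).$$

So $g_\gamma\ge\xi/2$ on one half of $\{r+s^4+|t|^2\le\varepsilon\xi\}$, which has measure $\gtrsim\xi^{(2n+1)/4}$.

*Polytope.* Whether $x_0$ is a degenerate vertex or not a vertex, there is a segment in $\overline\omega_0$ starting at $x_0$ along which $g^*$ has zero derivative at $x_0$. On an initial piece of length $\varepsilon\sqrt\xi$, we have $g_\gamma\ge3\xi/4$. Within distance $\varepsilon\xi$ of this piece, $g_\gamma\ge\xi/2$. This part of the town has measure $\gtrsim\xi^{n-1/2}$.

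This proves (3.2). Now (2.2) gives $\xi\lesssim\gamma^{-\rho_1}$, which by (3.1) contradicts the choice of the sequence. □

## 4. Construction of sources and wells

We now show that the local shapes of $g^*$ and $\varphi$ can be prescribed. Let $\mathcal H$ consist of the restrictions to $\overline\omega_0$ of functions $Y\in C_c^\infty(\Omega)$ with $AY=0$ in $\omega_0$.

**Lemma 4.1.** *Let $D'\subset\Omega\setminus\overline\omega_0$ be open and nonempty, and let $F\subset\overline\omega_0$ be finite and nonempty. For $Y\in\mathcal H$, $N\in\mathbb N$ and $\varepsilon>0$, there is $f\in C_c^\infty(D')$ such that all derivatives of $A^{-1}f-Y$ of order less than $N$ vanish on $F$, and*

$$|A^{-1}f-Y|\le\varepsilon\operatorname{dist}(\cdot,F)^N\quad\text{on }\overline\omega_0 .$$

*Proof.* Let $T$ be a distribution supported in $\overline\omega_0$ that annihilates $A^{-1}C_c^\infty(D')$. The distribution $p:\psi\mapsto T(A^{-1}\psi)$ satisfies $A^*p=T$ and vanishes on $D'$. It is smooth on the connected set $\Omega\setminus\overline\omega_0$, and vanishes there by unique continuation ([8], Thm. 17.2.6).

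For $Y\in\mathcal H$, all derivatives of $AY$ vanish on $\overline\omega_0\supset\operatorname{supp}p$. Therefore $T(Y)=p(AY)=0$ ([8], Thm. 2.3.3). By the Hahn–Banach theorem, $A^{-1}C_c^\infty(D')$ is dense in $\mathcal H$ in the $C^N(\overline\omega_0)$ norm.

A dense subspace has the same image as the whole space under a continuous linear map of finite rank. So an arbitrarily small correction matches the derivatives of order less than $N$ on $F$. The estimate follows by integrating $N$ times along paths in $\overline\omega_0$. For a Lipschitz domain, their lengths can be chosen comparable to the distances between their endpoints. □

**Lemma 4.2.** *Let $F\subset\partial\omega_0$ be finite and nonempty. Let $G\in\mathcal H$ vanish on $F$ and satisfy $-G\gtrsim\operatorname{dist}(\cdot,F)^N$ for some $N$. For arbitrary wells, there is $f\in C_c^\infty(D)$ with the following properties: $y^*>0$ on $\overline\omega_0$, the contact set is $F$, some multiplier has positive mass at every point of $F$, and*

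$$g^*=\big(1+O(\operatorname{dist}(\cdot,F))\big)G,\qquad |g^*-G|\le|G|/2\quad\text{on }\overline\omega_0 .$$

*Proof.* Set $c^*=1+2\max|G|$, let $\mu$ distribute the mass $c^*$ equally on $F$, and set $u^*=-\alpha^{-1}\int\varphi\,d\mu$. Apply Lemma 4.1 to $Y=c^*+G-\varphi\cdot u^*$, with exponent $N+1$ and small $\varepsilon$. Then $y(u^*)-c^*$ satisfies the stated estimates, and $y(u^*)>0$. Thus $(c^*,u^*)$ is feasible with contact set $F$. It satisfies (2.1), so it is optimal. □

In these examples, $\lambda_\gamma$ vanishes on the lower copy of $\overline\omega_0$ for large $\gamma$.

**Lemma 4.3.** *Let $x_0,x_1\in\overline\omega_0$, $N\in\mathbb N$ and $\Psi_1,\dots,\Psi_m\in\mathcal H$. Define*

$$JY=\big(Y(x_1)-Y(x_0),\ (\partial^\nu Y(x_0))_{1\le|\nu|\le N}\big).$$

*There are disjoint wells and $\tau>0$ such that $J\varphi_i=\tau J\Psi_i$ for all $i$.*

*Proof.* Put $V=J\mathcal H$ and $\Omega'=\Omega\setminus\overline\omega_0$. As in the proof of Lemma 4.1, there is a smooth $q:\Omega'\to V$ with $JA^{-1}f=\int qf\,dx$ for bounded $f$ with compact support in $\Omega'$.

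We first show that $q(\Omega')$ generates $V$ as a convex cone. Let $Y=A^{-1}\psi$, where $\psi\in C_c^\infty(\omega_0)$ is nonnegative and nonzero. Then $Y>0$ in $\Omega$. Choose a smooth concave function $\Theta$ that is the identity near $0$ and is constant beyond $\frac12\min_{\overline\omega_0}Y$. The function

$$f_0=A\Theta(Y)=-\Theta''(Y)\sum_{j,k}a_{jk}\partial_jY\partial_kY$$

is nonnegative, nonzero and compactly supported in $\Omega'$. Since $J$ annihilates constants, $\int qf_0\,dx=0$. If $e\in V$ satisfies $e\cdot q\ge0$, then $e\cdot q=0$ on the open set $\{f_0>0\}$. Lemma 4.1 then gives $e\perp V$, so $e=0$. Thus the cone lies in no half-space and equals $V$.

Finitely many values of $q$ already generate $V$ as a cone, and this property survives small displacements of the points. We can therefore choose $m$ disjoint finite subsets of $\Omega'$ with this property. Since $\Omega'$ is connected and $n\ge2$, they lie on $m$ disjoint smooth compact arcs in $\Omega'$.

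Fix $i$, and let $p_1,\dots,p_l$ be the points of the $i$th set. The linear map $\vartheta\mapsto\sum_j\vartheta_jq(p_j)$ is onto $V$. Zero is a strictly positive combination of the $q(p_j)$, so this map takes the value $J\Psi_i$ at some $\vartheta^0\in(0,\infty)^l$.

For $\vartheta$ near $\vartheta^0$, let $\omega_i(\vartheta)$ be the union of the $\tau^2$-neighborhood of the $i$th arc and the open balls of volume $\tau\vartheta_j$ centered at $p_j$. The continuous maps

$$\vartheta\mapsto\tau^{-1}\int_{\omega_i(\vartheta)}q\,dx$$

converge to the linear map above as $\tau\to0$, uniformly near $\vartheta^0$. Restrict them to an affine subspace through $\vartheta^0$ on which the linear map is bijective. By Brouwer's theorem, they take the value $J\Psi_i$ for every sufficiently small $\tau$. A common small $\tau$ gives the required disjoint wells. □

We obtain elements of $\mathcal H$ by solving Dirichlet problems on a smooth domain $\tilde\omega$ with $\omega_0\subset\tilde\omega\Subset\Omega$. For a smooth town, we take $\tilde\omega=\omega_0$. For a polytope, we specify one or two supporting hyperplanes that touch it in disjoint faces, and let $\partial\tilde\omega$ coincide with these hyperplanes near the faces. To construct this domain, cut a smooth convex neighborhood of $\overline\omega_0$ by the half-spaces and round off the resulting edges, which do not meet $\overline\omega_0$.

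If the Dirichlet data are smooth, nonpositive and not identically zero, the solution is negative in $\tilde\omega$. By Hopf's lemma, its inward normal derivative is negative at each boundary zero.

## 5. Lower bounds

This section proves parts 2–4 of Theorem 1.1.

### 5.1. A single contact point

If the regularized multiplier is unbalanced around the contact point, the square root loss in (2.3) does occur.

**Lemma 5.1.** *Suppose that $Z=\{x_0\}\subset\overline\omega_0$, and put $w=\varphi-\varphi(x_0)$. Assume that $|w|^2\lesssim-g^*$ on $\overline\omega_0$ and that $|\{g^*\ge-\xi\}|\lesssim\xi^{\kappa-1}$ for some $\kappa>1$ and all small $\xi>0$. Fix $\varepsilon>0$. Then $d(\gamma)\gtrsim\gamma^{-1/\kappa}$ for all large $\gamma$ for which $\xi=g_\gamma(x_0)$ satisfies*

$$|W(\xi)|\ge\varepsilon\xi^{\kappa+1/2},\qquad W(\xi):=\int_{\omega_0}w\,(g^*+\xi)_+\,dx . \tag{5.1}$$

*Proof.* We have $g_\gamma=g^*+\xi+\eta\cdot w$ with $\eta=u_\gamma-u^*$, and $0<\|h\|^2\lesssim\xi$ by (2.3). Where $g_\gamma>0$,

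$$-g^*\le\xi+C\sqrt\xi\sqrt{-g^*}.$$

Thus $(g_\gamma)_+$ and $(g^*+\xi)_+$ are both supported in $\{g^*\ge-C\xi\}$, where $|w|\lesssim\sqrt\xi$. Since $c_\gamma\to c^*>0$, (2.2) implies $\gamma\xi^\kappa\gtrsim1$.

By (2.1),

$$\int w\lambda_\gamma\,dx=-\alpha\eta-(c_\gamma-c^*)\varphi(x_0)=O(\|h\|).$$

The positive part is Lipschitz continuous, so also

$$\Big|\int w\lambda_\gamma\,dx-\gamma W(\xi)\Big|\le\gamma|\eta|\int_{\{g^*\ge-C\xi\}}|w|^2\,dx\lesssim\gamma\xi^\kappa\|h\|.$$

Together with (5.1), this gives $\gamma\xi^{\kappa+1/2}\lesssim(1+\gamma\xi^\kappa)\|h\|$. Hence $\|h\|^2\gtrsim\xi\gtrsim\gamma^{-1/\kappa}$. □

*Proof of Theorem 1.1(2).* By Proposition 3.1, it suffices to verify the assumptions of Lemma 5.1 with $\kappa=1/\rho_1$, including (5.1) for all small $\xi$.

*Smooth town.* Take boundary coordinates $(r,s,t)\in[0,\infty)\times\mathbb R\times\mathbb R^{n-2}$ at a point $x_0$. Apply Lemma 4.3 to a function with boundary values $s^2$ near $x_0$. This gives a well with

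$$w(0,s,0)=\beta s^2+O(|s|^3),\qquad\beta\neq0.$$

Let $G\in\mathcal H$ have boundary values that equal $-s^4-|t|^2$ near $x_0$ and are negative elsewhere. After rescaling $r$, Lemma 4.2 gives a source with

$$g^*=-(1+o(1))(r+s^4+|t|^2)\quad\text{as }x\to x_0.$$

The two assumptions of Lemma 5.1 hold with $\kappa=(2n+5)/4$. Substitute $(r,s,t)=(\xi R,\xi^{1/4}S,\xi^{1/2}T)$. Then $\xi^{-\kappa-1/2}W(\xi)$ converges to a positive multiple of

$$\int_{R>0}\big(\beta S^2+\nabla_tw(x_0)\cdot T\big)\,(1-R-S^4-|T|^2)_+\,dR\,dS\,dT .$$

The term linear in $T$ integrates to zero. The limit is therefore nonzero, and (5.1) holds.

*Polytope.* Let $x_0$ be a vertex and $E$ an edge leaving it in the unit direction $e$. Put $s=e\cdot(x-x_0)$. Construct $\tilde\omega$ from a supporting hyperplane that meets $\overline\omega_0$ exactly in $E$. On the polytope, the distance to this hyperplane is comparable to the distance to $E$.

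Lemma 4.3, applied to a function with boundary values $s$ on $\partial\tilde\omega$, gives a well with $\beta=\partial_e\varphi(x_0)>0$. Let $G$ have boundary values $-|x-x_0|^2$ on $\partial\tilde\omega$. Lemma 4.2 gives a source with

$$-g^*\asymp\operatorname{dist}(x,E)+|x-x_0|^2 .$$

The set $\{g^*\ge-\xi\}$ has measure $\lesssim\xi^{n-1/2}$, and on it $w=\beta s+O(\xi)\ge-C\xi$. On a subset of measure $\gtrsim\xi^{n-1/2}$, we have both $s\gtrsim\sqrt\xi$ and $g^*+\xi\ge\xi/2$. Thus $W(\xi)\gtrsim\xi^{n+1}$, which is (5.1) with $\kappa=n+\frac12$. □

*Proof of Theorem 1.1(4).* Start with a smooth town $\tilde\omega$. By Lemma 4.3, choose disjoint wells such that $\varphi_1$ has nonzero tangential gradient at some $x_0\in\partial\tilde\omega$. Take boundary coordinates $(r,t)$ there with $t_1=\varphi_1-\varphi_1(x_0)$. Set

$$\delta_i=2^{-3^i},\qquad E=\{0\}\cup\{\delta_ie_1:i\ge1\}\subset\mathbb R^{n-1}.$$

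Define $\omega_0\subset\tilde\omega$ by replacing the local condition $r>0$ with $r>\chi(t)\operatorname{dist}(t,E)$. Here $\chi\ge0$ is a smooth cutoff with small support that equals $1$ near $0$. This is a Lipschitz town.

Let $AG=0$ in $\tilde\omega$, with boundary values $-|x-x_0|^2$. Lemma 4.2, applied to $\omega_0$, gives $Z=\{x_0\}$ and $-g^*\asymp r+|t|^2$ near $x_0$.

For small $\xi$, at most one $\delta_i$ lies in $[\xi,C\sqrt\xi]$. Hence $\{g^*\ge-\xi\}$ is covered by two balls of radius $O(\xi)$, and $t_1\ge-C\xi$ on this set. The two assumptions of Lemma 5.1 thus hold with $\kappa=n+1$.

Now take $\xi=C_0\delta_i^2$ with $C_0$ large and fixed. The cone $\{|t-\delta_ie_1|<r<\delta_i^2\}$ lies in the town and has measure $\gtrsim\xi^n$. On it, $g^*+\xi\ge\xi/2$ and $t_1\gtrsim\sqrt\xi$. So the first component of $W(\xi)$ is $\gtrsim\xi^{n+3/2}$.

The function $\gamma\mapsto g_\gamma(x_0)$ is continuous and positive, and tends to zero. It therefore takes the values $C_0\delta_i^2$ along a sequence $\gamma_i\to\infty$. Lemma 5.1 applies along this sequence. □

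### 5.2. Two interacting contact points

Let $m\ge2$, and let the town be smooth or a polytope. Let $x_0\ne x_1$ be boundary points. For a polytope, $x_0$ is to lie in the relative interior of a facet, and $x_1$ is to be a vertex outside that facet. Let $x(s)$ be a smooth regular curve in $\partial\omega_0$ with $x(0)=x_0$.

We require an invertible matrix $L$ such that the functions $(v,w)=L(\varphi-\varphi(x_0))$, with values in $\mathbb R\times\mathbb R^{m-1}$, satisfy

$$
\begin{gathered}
v(x_1)=1,\qquad w(x_1)=0,\\
v(x(s))=s+O(s^2),\qquad w(x(s))=\beta s^k+O(|s|^{k+1}),\qquad\beta\ne0 .
\end{gathered}
\tag{5.2}
$$

In other words, the curve $\varphi(x(s))$ has contact of order $k$ with the line through $\varphi(x_0)$ and $\varphi(x_1)$.

Such wells always exist. In Lemma 4.3, let $\Psi_1$ have boundary values $s$ along the curve and $1$ at $x_1$. Let the other $\Psi_i$ have boundary values $s^k$ along the curve and $0$ at $x_1$. For a polytope, $\tilde\omega$ is constructed from the hyperplane of the facet and a supporting hyperplane that touches only at $x_1$. Theorem 1.1(3) therefore follows from the next result.

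**Proposition 5.2.** *Let $k>(n+5)/2$ be even, and let the wells satisfy (5.2). Then there is $f\in C_c^\infty(D)$ with $d(\gamma)\asymp\gamma^{-2k\rho/(2k-1)}$.*

*Proof.* **Step 1: the source.** Take boundary coordinates $(r,s,t)$ at $x_0$ in which the curve is the $s$-axis. Choose Dirichlet data on $\partial\tilde\omega$ that equal $-s^{2k}-|t|^2$ near $x_0$, equal $-|x-x_1|^2$ near $x_1$, and are negative elsewhere.

Apply Lemma 4.2 to the solution. We obtain $Z=\{x_0,x_1\}$ and a multiplier with masses $\mu_0,\mu_1>0$. The point $x_1$ is nondegenerate. After rescaling $r$, put $\varrho=r+s^{2k}+|t|^2$. As $x\to x_0$,

$$g^*=-(1+o(1))\varrho,\qquad v=s+o(\varrho^{1/(2k)}),\qquad w=\beta s^k+\ell_0t+o(\varrho^{1/2}), \tag{5.3}$$

where $\ell_0=D_tw(x_0)$.

Let $U_0,U_1$ be small disjoint neighborhoods of the two points, and let $\theta_i=\int_{U_i}\lambda_\gamma\,dx$. The vectors $a(x_0)$ and $a(x_1)$ are linearly independent, so (2.1) implies $\theta_i\to\mu_i$. By Lemma 2.2,

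$$M_1\asymp\gamma^{-\rho}. \tag{5.4}$$

**Step 2: rescaling.** Introduce linear coordinates $(\xi,\zeta,\eta)\in\mathbb R\times\mathbb R\times\mathbb R^{m-1}$ for $h$ by $\xi=\langle a(x_0),h\rangle$ and $u_\gamma-u^*=L^\top(\zeta,\eta)$. Then

$$g_\gamma=g^*+\xi+\zeta v+\eta\cdot w .$$

Let $B\eta\in\mathbb R^{1+m}$ be the vector with coordinates $(0,0,\eta)$. The map $B$ is injective, and its adjoint satisfies $B^*a=w$ on $\overline\omega_0$. Define

$$\sigma=|\xi|^{1/(2k)}+|\zeta|^{1/(2k-1)}+|\eta|^{1/k},$$

so that $0<\sigma\to0$. Every sequence $\gamma\to\infty$ has a subsequence along which

$$\big(\xi\sigma^{-2k},\ \zeta\sigma^{-(2k-1)},\ \eta\sigma^{-k}\big)\to(X,Y,H)\ne0 .$$

Lemma 2.2 gives $M_1=\xi+\zeta+O(\|h\|^2)$. Thus

$$\sigma^{-k}h\to BH,\qquad \sigma^{-(2k-1)}M_1\to Y. \tag{5.5}$$

We shall show that $H\ne0$ and $Y\ne0$.

On $U_0\cap\operatorname{supp}\lambda_\gamma$, (5.3) gives

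$$\varrho\lesssim\sigma^{2k}+\sigma^{2k-1}\varrho^{1/(2k)}+\sigma^k\varrho^{1/2},$$

so $\varrho\lesssim\sigma^{2k}$. In the variables defined by $(r,s,t)=(\sigma^{2k}R,\sigma S,\sigma^kT)$, these supports therefore stay in a fixed compact set. Moreover, $\sigma^{-2k}g_\gamma$ converges locally uniformly on $\{R\ge0\}$ to

$$\Gamma=X+p(S)+H\cdot\ell_0T-|T|^2-R,$$

where

$$p(S)=YS+(H\cdot\beta)S^k-S^{2k}.$$

**Step 3: concentration.** With a constant $J_0>0$ from the change of variables,

$$\theta_0=\gamma\sigma^{k(n+2)+1}\Big(J_0\int_{R>0}\Gamma_+\,dR\,dS\,dT+o(1)\Big).$$

By (5.4) and (5.5), $\sigma\gtrsim\gamma^{-\rho/(2k-1)}$. Since $\rho\le2/(n+3)$ and $2k>n+5$,

$$\rho\,\big(k(n+2)+1\big)<2k-1 .$$

Hence $\gamma\sigma^{k(n+2)+1}\to\infty$. As $\theta_0$ is bounded, $\Gamma\le0$.

Along a further subsequence, the images of $\lambda_\gamma\,dx|_{U_0}$ in the new variables converge weakly to a measure $\pi$ of mass $\mu_0>0$. It is supported in $\{\Gamma\ge0\}$. Thus $\max\Gamma=0$, and $\pi$ is carried by the maximizers of $\Gamma$. At these points, $R=0$, $T=\ell_0^\top H/2$, and $S$ maximizes $p$.

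**Step 4: the limit equation.** Apply $B^*$ to (2.1). Since $w$ vanishes on $Z$,

$$B^*h=-\int_{U_0}w\lambda_\gamma\,dx-\int_{U_1}w\lambda_\gamma\,dx .$$

By (5.3) and Step 3,

$$\sigma^{-k}\int_{U_0}w\lambda_\gamma\,dx\to\beta\int S^k\,d\pi+\frac{\mu_0}2\ell_0\ell_0^\top H .$$

Let $\ell_1=D_tw(x_1)$ in the coordinates of Lemma 2.2. That lemma, together with $M_1=o(\sigma^k)$, gives

$$\sigma^{-k}\int_{U_1}w\lambda_\gamma\,dx\to\mu_1\ell_1Q^{-1}\ell_1^\top H .$$

At a vertex, this limit is zero. Combining these relations yields

$$\Lambda H=-\beta\int S^k\,d\pi,\qquad \Lambda=B^*B+\frac{\mu_0}2\ell_0\ell_0^\top+\mu_1\ell_1Q^{-1}\ell_1^\top . \tag{5.6}$$

The matrix $\Lambda$ is positive definite and $k$ is even, so $H\cdot\beta\le0$. Therefore $p$ is strictly concave and has a unique maximizer $S_*$.

Since $p'(0)=Y$, we have $S_*=0$ if and only if $Y=0$. By (5.6), $S_*=0$ if and only if $H=0$. If $Y$ and $H$ both vanished, then $X=\max\Gamma=0$, contrary to $(X,Y,H)\neq0$. So both are nonzero.

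By (5.5), every sequence $\gamma\to\infty$ has a subsequence along which $\|h\|/M_1^{k/(2k-1)}$ has a finite positive limit. Hence $\|h\|\asymp M_1^{k/(2k-1)}$, and (5.4) concludes the proof. □

**Remark 5.3.** Let $n\ge3$ and $m=2$. Suppose that the tangential derivative of $\varphi$ has rank two at a point $x_0$ near which $\partial\omega_0$ is smooth. Then these same wells satisfy (5.2) for every $k$. Indeed, choose $x_1$, move $x_0$ slightly so that $\varphi(x_0)\ne\varphi(x_1)$, and choose $L$ with $(v,w)(x_1)=(1,0)$. The restriction of $(v,w)$ to the boundary is a submersion at $x_0$, so the curve $(s,s^k)$ lifts to a curve $x(s)$.

## 6. Generic sources

It remains to show that, for a smooth town, the degeneracies used above are exceptional.

*Proof of Theorem 1.2.* Let $\mathcal G$ be the set of $f\in L^\infty(D)$ for which $c^*>0$ and all contact points are nondegenerate.

*Rate.* For $f\in\mathcal G$, the contact set is finite. Lemma 2.2 and (2.2) give $\gamma M^{1/\rho}\asymp c_\gamma\asymp1$. Proposition 2.3 and $M\lesssim\|h\|$ give $\|h\|\asymp M$. Thus $d(\gamma)\asymp\gamma^{-2\rho}=\gamma^{-4/(n+3)}$.

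*Openness.* The control $u^*$ minimizes the strongly convex function $\frac12\|y(u)\|_{L^\infty(\omega_0)}^2+\frac\alpha2|u|^2$, and so depends continuously on $f$. By interior regularity, $g^*$ depends continuously on $f$ in $C^2(K)$. After a small perturbation of $f\in\mathcal G$, every contact point lies near an old one. There the inequalities $\partial_rg^*<0$ and $D_t^2g^*<0$ persist. The new contact points are therefore boundary points and are nondegenerate.

*Density.* Sources with $c^*=0$ satisfy $A^{-1}f=0$ in $\omega_0$. By Lemma 4.1 they lie in a proper subspace, so we may assume $c^*>0$.

If $y^*$ is nonconstant in $\omega_0$, all contact points are boundary points. If it is constant, then $Z$ is one copy of $\overline\omega_0$. The maximum principle, applied to linear functionals of $a$, then shows that $a(Z)$ lies in the convex hull of the boundary values of $a$ on this copy. In both cases, Carathéodory's theorem gives a multiplier carried by finitely many boundary contact points. Let $F\subset\partial\omega_0$ be their locations.

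Choose a smooth function $\psi$ on $\partial\omega_0$ with $\psi\asymp\operatorname{dist}(\cdot,F)^2$. Apply Lemma 4.1 to the element of $\mathcal H$ with boundary values $-\psi y^*$. This gives $f_1\in C_c^\infty(D)$ with

$$|A^{-1}f_1+\psi y^*|\le c^*\psi/2\quad\text{on }\partial\omega_0 .$$

For small $\tau>0$, the state $y_\tau=y^*+\tau A^{-1}f_1$ agrees with $y^*$ on $F$ and satisfies

$$|y_\tau|\le c^*(1-\tau\psi/2)\quad\text{on }\partial\omega_0 .$$

By the maximum principle, $z^*$ is feasible for the source $f+\tau f_1$. It has the same multiplier, so it is optimal. By the strong maximum principle, its contact points are exactly those at $F$. The last inequality and Hopf's lemma show that they are nondegenerate. Hence $f+\tau f_1\in\mathcal G$. □

The computation in [1] concerns a circular town and four wells in the plane. For such a town, with source and wells separated from it, the bound $\gamma^{-1/3}$ improves to $\gamma^{-2/5}$, and no larger exponent holds for all wells and sources. Generic sources give $\gamma^{-4/5}$, which is consistent with the faster convergence reported there. If the disc is replaced by a square, the original exponent $1/3$ is already the best possible.
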